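# Read-$k$ Inequalities for Random Priorities Conditioned on Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The read-$k$ inequalities of Gavinsky et al. (*Random Struct. Algorithms*, 2015) are Chernoff-type bounds for functions of independent variables, where each variable is read by at most $k$ functions. Pemmaraju and Riaz (OPODIS 2016) applied them to the random priorities of a distributed MIS algorithm on bounded arboricity graphs. Their analysis uses the inequalities after conditioning on certain nodes beating their parents, when the priorities are no longer independent.

We show that read-$k$ inequalities survive conditioning on comparisons, provided each node is known to beat few others. If the comparisons imply that each node beats at most $s-1$ others, the inequalities hold with $k$ replaced by $8s^3k$. Suppose in particular that each node has at most $\alpha$ parents, $\alpha\ge2$, and that we condition on the nodes of a set $M$ beating their parents, where directed walks in $M$ have at most $d$ nodes. Then $k$ can be replaced by $O(\alpha^d\ell)$, where $\ell=O(\alpha^dk)$ is the largest number of functions that read a given node or a node it is known to beat. As a function of $\alpha$, $d$ and $\ell$, our exponent for conjunctions is optimal within a factor of 16.

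Restrictions of this kind are needed. A conditional bound stated by Pemmaraju and Riaz fails when $M$ is a long path. Conditioning on nodes *failing* to beat all their parents can destroy concentration even at arboricity 2.

## 1 Introduction

In one iteration of the maximal independent set (MIS) algorithm of Luby [14] and Métivier et al. [15], each node $v$ draws an independent uniform *priority* $r(v)\in(0,1)$. We say that $v$ *beats* $u$ if $r(v)>r(u)$. A node that beats all its neighbors joins the MIS.

A graph of arboricity $\alpha$ can be oriented so that each node has at most $\alpha$ out-neighbors, called its *parents*. Its in-neighbors are its *children*. Pemmaraju and Riaz [16] use this orientation to analyze an iteration in two stages. They first show that many nodes beat their parents. They then condition on this and use read-$k$ inequalities to show that some of these nodes also beat their children. This suggests a question: *do read-$k$ inequalities remain true once we condition on comparisons between priorities?*

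Some loss is unavoidable. Theorem 3.1 of [16] bounds the probability that no node of a set $M$ beats all its children by $(1-1/\Delta(M))^{|M|/2\alpha^2}$, where $\Delta(M)$ is the largest degree in $M$. It asserts the same bound conditioned on all nodes of $M$ beating their parents. Consider a path $v_1,\dots,v_{n+1}$ in which $v_i$ is the parent of $v_{i+1}$, and let $M=\{v_1,\dots,v_n\}$. The condition says that $r(v_1)<\dots<r(v_n)$. No node of $M$ then beats its child exactly when $r(v_{n+1})>r(v_n)$. This has conditional probability $1/(n+1)$, whereas the asserted bound is $2^{-n/2}$. (The example refutes that assertion, not the running time claimed in [16].)

When $M$ is independent, the assertion follows from the unconditional bound by Harris's inequality [11]. Indeed, beating parents and beating children are then both increasing in the priorities inside $M$ and decreasing in the others. This argument gives no concentration around the conditional mean, and it does not apply to non-monotone events. The general question is harder because a parent can have arbitrarily many children, and the comparisons can tie all priorities into one connected system of hard constraints.

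### 1.1 Read-$k$ Inequalities

Let $f_1,\dots,f_n$ be nonnegative measurable functions, where $f_j$ depends only on the variables indexed by a nonempty set $P_j$. They form a *read-$k$ family* if each index lies in at most $k$ of the sets $P_j$. For independent variables, Finner [9] proved that

$$E\prod_{j=1}^n f_j\ \le\ \prod_{j=1}^n\big(E f_j^K\big)^{1/K}\tag{1}$$

with $K=k$. We call $K$ the *exponent*.

Under any distribution, (1) implies the inequalities of Gavinsky et al. [10] with $K$ in place of $k$. Let $Y_j$ be an indicator variable that reads $P_j$ and has mean $p_j$. Put $Y=\sum_jY_j$ and $p=EY/n$. Taking $f_j=Y_j$ gives the *conjunction inequality*

$$\Pr(Y_1=\dots=Y_n=1)\le\prod_j p_j^{1/K}.\tag{2}$$

Taking $f_j=e^{\lambda Y_j/K}$, as in [8], gives $Ee^{\lambda Y/K}\le(1-p+pe^\lambda)^{n/K}$. The usual optimization over $\lambda$ yields the *tail inequalities*

$$\Pr(Y\ge an)\le e^{-nD(a\|p)/K}\quad(a\ge p),\qquad \Pr(Y\le an)\le e^{-nD(a\|p)/K}\quad(a\le p),\tag{3}$$

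where $D$ is binary relative entropy. In particular, $\Pr(|Y-EY|\ge\epsilon EY)\le2e^{-\epsilon^2EY/3K}$ for $0<\epsilon\le1$.

Several extensions to dependent variables are known. Duppala et al. [8] treat submodular and supermodular functions of negatively associated variables, and Saks et al. [17] treat limited independence. Inequalities of the form (1) hold on highly symmetric spaces such as spheres and symmetric groups [2, 5, 6]. Related entropy inequalities hold for bounded-degree spin systems under spatial mixing or spectral independence assumptions [3, 4]. For priorities conditioned on comparisons there are monotone correlation inequalities, such as Shepp's [18], but we know of no earlier read-$k$ inequality.

### 1.2 Our Results

A consistent set of comparisons on a finite node set $V$ generates a partial order. We write $u\prec w$ if the comparisons imply that $w$ beats $u$. Let $\mathcal E$ be the event that all the comparisons hold. Given nonempty sets $P_1,\dots,P_n\subseteq V$, define

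$$s_w=|\{u:u\preceq w\}|,\qquad \ell_w=|\{j: u\preceq w\text{ for some }u\in P_j\}|,\qquad \Lambda=\max_{\text{chains }C}\ \sum_{w\in C}s_w\ell_w .$$

Thus $\ell_w$ counts the functions that read $w$ or a node that $w$ is known to beat. We call $\ell=\max_w\ell_w$ the *load*.

**Theorem 1.1.** *Conditioned on $\mathcal E$, inequality (1) holds for all nonnegative measurable functions $f_j$ of $(r(v))_{v\in P_j}$ and every $K\ge8\Lambda$. Hence so do (2) and (3). In particular, if the family is read-$k$ and $s_w\le s$ for all $w$, we may take $K=8s^3k$.*

The last statement holds because $\ell_w\le ks_w$ and a chain has at most $s$ nodes. There is no restriction on the sizes of the sets $P_j$ or on the number of nodes that beat a given node. The ranking of the conditioned priorities is a uniformly random linear extension of $\prec$. The theorem therefore also applies to events determined by the relative order of $P_j$ in a random linear extension.

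For the setting of [16], say that $M$ has *depth at most $d$* if every directed walk inside $M$ has at most $d$ nodes. Depth 1 means that $M$ is independent.

**Theorem 1.2.** *Let $\alpha\ge2$, $d\ge1$ and $\sigma=1+\alpha+\dots+\alpha^d$. Suppose each node has at most $\alpha$ parents and $M$ has depth at most $d$. Condition on every node of $M$ beating its parents.*

*(a) For a read-$k$ family of load $\ell$, inequalities (1)–(3) hold with $K=16\sigma\ell$, and also with $K=11\sigma^2k$.*

*(b) For every $\ell\ge1$ and $K<\sigma\ell$, inequality (2) fails in some such instance, for a read-$\ell$ family of load $\ell$.*

*(c) For $d=1$ and all large $\alpha$, there is an instance with a read-1 family of load 1 for which $EY=O(\alpha)$ and $\operatorname{Var}Y=\Omega(\alpha^2)$. For this family, (3) requires $K=\Omega(\alpha)$.*

In terms of the load, the best exponent in (1) and (2) is thus $\Theta(\alpha^d\ell)$. In terms of $k$ alone it lies between $\sigma k$ and $11\sigma^2k$, and we do not close this gap.

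Failing to beat all of one's parents is a union of comparisons. Conditioning on such events behaves very differently.

**Theorem 1.3.** *For every $n$ there are an acyclically oriented graph with at most two parents per node, an independent set $M$, and a read-1 family of $n$ indicators with the following property. Conditioned on no node of $M$ beating all its parents, (2) requires $K\ge n/3$.*

Hölder's inequality gives $K=n$ under any distribution, so here the read-1 property gains at most a constant factor.

## 2 Gap Coordinates for Conditioned Priorities

We first remove the hard constraints by applying Stanley's transfer map [19] on a logarithmic scale. Let $y_u=-\ln r(u)$. Given $\mathcal E$, the vector $y$ has density proportional to $\exp(-\sum_uy_u)$ on the cone where $y>0$ and $y_u>y_w$ for all $u\prec w$. Define the *gap* at $u$ by

$$x_u=y_u-\max\big(\{0\}\cup\{y_w:w\succ u\}\big).$$

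Write $x(C)=\sum_{w\in C}x_w$. Solving for $y$ from the maximal nodes downward gives

$$y_u=L_u(x):=\max\{x(C): C\text{ is a chain with least element }u\}.$$

This is a bijection between the positive orthant and the cone. It preserves volume, since each coordinate is shifted by a function of coordinates processed earlier. So $x$ has density

$$\mu(x)\propto e^{-U(x)}\ \text{ on }[0,\infty)^V,\qquad U(x)=\sum_{u\in V}L_u(x).$$

We use three properties of this representation.

**(i)** The function $U$ is convex, and $\sum_wx_w\le U(x)\le|V|\sum_wx_w$.

**(ii)** The function $f_j$ depends only on the gaps in $Q_j=\{w:u\preceq w\text{ for some }u\in P_j\}$. Node $w$ lies in exactly $\ell_w$ of the sets $Q_j$.

**(iii)** Fix all gaps except $t=x_w$, and let $u\prec w$. Among chains with least element $u$, the best one avoiding $w$ has some weight $a$, and the best one containing $w$ has weight $t+b$. Define the *breakpoint* $\beta_{uw}=a-b$, which does not depend on $t$. Then $L_u=a+(t-\beta_{uw})^+$. Also, $L_w$ is $t$ plus a constant, and no other $L_u$ depends on $t$. The conditional density of $x_w$ is therefore

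$$q(t)\propto\exp\Big(-t-\sum_{u\prec w}(t-\beta_{uw})^+\Big),\qquad t\ge0.$$

In particular, $e^tq(t)$ is nonincreasing.

## 3 Analysis of the Conditioned Priorities

The plan is to transport $\mu$ to the density proportional to $\mu\prod_jf_j$. To bound the $j$-th factor of (1), we carry out this transport only on the coordinates in $Q_j$. Each partial transport has a cost, and we show that these costs add up to at most $8\Lambda$ times the cost of the full transport.

Transport proofs of inequalities like (1) go back to Barthe [1]. The cost calculation in Lemma 3.3 follows Talagrand [20] and Cordero-Erausquin and Gozlan [7]. The new difficulty is that $U$ is not smooth, and a partial transport pays for every breakpoint it crosses. Lemmas 3.1 and 3.2 control this payment.

**Notation.** By truncation, adding a small constant, and bounded approximation, it suffices to prove (1) for continuous $f_j$ bounded above and below by positive constants. We view the $f_j$ as functions of $x$. Expectations in this section are over $x\sim\mu$. Put

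$$Z=E\prod_jf_j,\qquad \nu=\frac{\mu}{Z}\prod_jf_j,\qquad \Psi(a)=a-1-\ln a\ge0 .$$

List $V$ in any order, and let $T$ be the Knothe map [13] from $\mu$ to $\nu$. That is, $T_w(x)$ has the same quantile under $\nu$, given the earlier coordinates of $T(x)$, as $x_w$ has under $\mu$, given the earlier coordinates of $x$. By (i) and dominated convergence, these conditional densities are continuous and positive.

Thus $T_w$ depends only on $x_w$ and earlier coordinates. As a function of $x_w$, it is a continuously differentiable bijection of $[0,\infty)$ with derivative $T_w'>0$. Moreover, $T(x)$ has density $\nu$, and

$$\nu(T(x))\prod_wT_w'(x)=\mu(x).\tag{4}$$

For $Q\subseteq V$, let $T^Q(x)$ agree with $T(x)$ on $Q$ and with $x$ elsewhere. Its *cost* is

$$W_Q=U(T^Q(x))-U(x)-\sum_{w\in Q}\ln T_w'(x).$$

Most of the work lies in proving the following bound.

> **Budget:** $\displaystyle\sum_{j=1}^nEW_{Q_j}\le8\Lambda\cdot EW_V.$

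### 3.1 Paying for Breakpoints

The first lemma splits the nonlinear part of a change in $U$ into terms that each involve one displacement.

**Lemma 3.1.** *Let $\theta_w\ge0$ satisfy $\sum_{w\in C}\theta_w\le1/2$ for every chain $C$. Suppose $x$ and $x+\delta$ lie in the orthant, and distinct chains have distinct weights at $x$. Then*

$$0\le U(x+\delta)-U(x)-\nabla U(x)\cdot\delta\le\sum_{w}\sum_{u\prec w}\big(|\delta_w|-\theta_w|x_w-\beta_{uw}|\big)^+ ,$$

*where the breakpoints are evaluated at $x$.*

*Proof.* The left inequality is convexity. For the right one, fix $u$. Let $C^*$ attain $L_u(x)$, let $C$ attain $L_u(x+\delta)$, and put $\gamma=x(C^*)-x(C)\ge0$. Then

$$L_u(x+\delta)-L_u(x)-\nabla L_u(x)\cdot\delta=\delta(C)-\delta(C^*)-\gamma\le\sum_{w\in C\triangle C^*}|\delta_w|-\gamma .$$

Let $w\in C\triangle C^*$, so $w\succ u$. By (iii), $|x_w-\beta_{uw}|$ is the absolute difference between the best weight at $x$ of a chain containing $w$ and that of a chain avoiding $w$. One of these weights is $x(C^*)$, and the other lies between $x(C)$ and $x(C^*)$. Hence $|x_w-\beta_{uw}|\le\gamma$.

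The $\theta_w$ sum to at most 1 over $C\triangle C^*$, so

$$\gamma\ge\sum_{w\in C\triangle C^*}\theta_w|x_w-\beta_{uw}|.$$

Substitute this bound, take positive parts term by term, and sum over $u$. ∎

The second lemma bounds the average of one such term. It holds wherever the breakpoint lies and however steeply the density falls.

**Lemma 3.2.** *Let $q$ be a positive probability density on $[0,\infty)$ with $e^tq(t)$ nonincreasing. Let $\tau$ be continuously differentiable, with $\tau(0)=0$ and $\tau'>0$. For all $\beta\in\mathbb R$ and $0<\theta\le1$,*

$$\int_0^\infty\big(|\tau(t)-t|-\theta|t-\beta|\big)^+q(t)\,dt\le\frac4\theta\int_0^\infty\Psi(\tau'(t))\,q(t)\,dt .$$

*Proof.* We use the inequality

$$b|a-1|\le\Psi(a)+b^2\qquad(a>0,\ 0\le b\le1/2).\tag{5}$$

For $a\ge1$, the maximum of $b(a-1)-\Psi(a)$ is $-b-\ln(1-b)\le b^2$. For $a<1$, (5) follows from $\Psi(a)\ge(1-a)^2/2$.

Let $A=\{t:|\tau(t)-t|>\theta|t-\beta|\}$ and $G(z)=\int_{A\cap(z,\infty)}q$. The hypothesis on $q$ gives

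$$G(z)\le q(z)\qquad\text{and}\qquad\int_0^t\frac{dz}{q(z)}\le\frac1{q(t)}.$$

Use $|\tau(t)-t|\le\int_0^t|\tau'-1|$, exchange the order of integration, and apply (5) with $b=\theta G/(4q)$. This gives

$$\int_A|\tau(t)-t|\,q(t)\,dt\le\int_0^\infty|\tau'-1|\,G\le\frac4\theta\int_0^\infty\Psi(\tau')\,q+\frac\theta4\int_0^\infty\frac{G^2}q.\tag{6}$$

Since $q$ is decreasing,

$$\int_0^\infty\frac{G^2}q=\iint_{A\times A}q(t)q(t')\int_0^{\min(t,t')}\frac{dz}{q(z)}\,dt\,dt'\le\iint_{A\times A}\min\{q(t),q(t')\}\,dt\,dt' .$$

The last integral equals $\int_0^\infty|A_\lambda|^2\,d\lambda$, where $A_\lambda=\{t\in A:q(t)>\lambda\}$ and $|\cdot|$ denotes Lebesgue measure. Among sets of a given measure, the interval centered at $\beta$ minimizes the integral of $|t-\beta|$. Thus $|A_\lambda|^2\le4\int_{A_\lambda}|t-\beta|\,dt$. Integrating over $\lambda$ gives

$$\int_0^\infty\frac{G^2}q\le4\int_A|t-\beta|\,q(t)\,dt<\infty .$$

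Insert this in (6) and move the resulting term to the left side. ∎

### 3.2 Proving the Budget

Let $\delta_w=T_w(x)-x_w$ and $c_w=E\,\Psi(T_w')\ge0$. For $Q\subseteq V$, define

$$B_Q=U(T^Q(x))-U(x)-\sum_{w\in Q}\delta_w\,\partial_wU(x).$$

**Lemma 3.3.** *For every $Q\subseteq V$, the cost $W_Q$ is integrable and $EW_Q=EB_Q+\sum_{w\in Q}c_w$.*

*Proof.* Both $x$ and $T(x)$ have finite means, and $1\le\partial_wU\le s_w$ almost everywhere. With the other coordinates fixed, the conditional density of $x_w$ satisfies $q(t)=\int_t^\infty(\partial_wU)\,q$. Since $T_w=0$ when $x_w=0$, Tonelli's theorem gives

$$ET_w'=E[T_w\,\partial_wU]<\infty\qquad\text{and}\qquad 1=E[x_w\,\partial_wU].$$

Hence $E[\delta_w\partial_wU]=E[T_w'-1]$.

The positive part of each $\ln T_w'$ is integrable because $T_w'$ is. The sum $\sum_w\ln T_w'$ is integrable by (4) and (i). So each $\ln T_w'$ is integrable. Now take expectations in

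$$W_Q=B_Q+\sum_{w\in Q}\big(\delta_w\partial_wU-\ln T_w'\big).\qquad∎$$

**Lemma 3.4.** *The Budget holds.*

*Proof.* Set $\theta_w=s_w\ell_w/(2\Lambda)$. These weights sum to at most $1/2$ on every chain. Ties between chains have probability zero, so Lemma 3.1 gives

$$B_{Q_j}\le\sum_{w\in Q_j}\sum_{u\prec w}\big(|\delta_w|-\theta_w|x_w-\beta_{uw}|\big)^+\quad\text{almost surely}.$$

Consider one term, noting that $\theta_w>0$ for $w\in Q_j$. Condition on all coordinates other than $x_w$. This fixes $\beta_{uw}$ and the function $x_w\mapsto T_w(x)$. By (iii), Lemma 3.2 applies, so the term has expectation at most $4c_w/\theta_w$.

There are $s_w-1$ terms for each $w$. By Lemma 3.3 and (ii),

$$\sum_jEW_{Q_j}\le\sum_{w:\,\ell_w>0}\ell_w\Big(1+\frac{4(s_w-1)}{\theta_w}\Big)c_w=\sum_{w:\,\ell_w>0}\Big(\ell_w+8\Lambda-\frac{8\Lambda}{s_w}\Big)c_w\le8\Lambda\sum_wc_w .$$

The last step uses $s_w\ell_w\le\Lambda$. Finally, $B_V\ge0$, so Lemma 3.3 gives $\sum_wc_w\le EW_V$. ∎

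### 3.3 Finishing Up

*Proof of Theorem 1.1.* Each map $T^Q$ is triangular, and each of its coordinates is an increasing bijection in its own variable. Substituting one coordinate at a time, starting with the last, gives

$$\int\varphi(x)\,dx=\int\varphi(T^Q(x))\prod_{w\in Q}T_w'(x)\,dx$$

for every measurable $\varphi\ge0$. Take $Q=Q_j$ and $\varphi=f_j^K\mu$. By (ii), $f_j(T^{Q_j}(x))=f_j(T(x))$. Therefore

$$Ef_j^K=E\big[f_j(T(x))^K\,e^{-W_{Q_j}}\big].$$

Jensen's inequality now gives

$$\frac1K\ln Ef_j^K\ge E\ln f_j(T(x))-\frac1K EW_{Q_j}.$$

Equation (4) says that $\sum_j\ln f_j(T(x))=\ln Z+W_V$. Sum over $j$ and use the Budget, together with $K\ge8\Lambda$ and $EW_V\ge0$:

$$\sum_j\frac1K\ln Ef_j^K\ge\ln Z+EW_V-\frac1K\sum_jEW_{Q_j}\ge\ln Z .$$

This is (1). ∎

## 4 Bounded Arboricity Graphs

### 4.1 Conditional Read-$k$ Inequalities in Action

*Proof of Theorem 1.2(a).* Here $u\prec w$ exactly when there is a nontrivial directed path from $w$ to $u$ whose nodes, except possibly $u$, lie in $M$. Such a path has at most $d$ arcs. Let $\sigma_i=1+\alpha+\dots+\alpha^i$, so that $\sigma_i\ge2\sigma_{i-1}$.

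In a chain $w_0\succ w_1\succ\cdots$, the node $w_i$ is reached from $w_0$ by such a path with at least $i$ arcs. That path can be continued for at most $d-i$ arcs. Hence $s_{w_i}\le\sigma_{d-i}\le2^{-i}\sigma$, and so $\Lambda\le2\sigma\ell$. Using $\ell_w\le ks_w$ instead gives $\Lambda\le\frac43\sigma^2k$. Apply Theorem 1.1. ∎

This gives conditional concentration for the quantities behind Events (1) and (3) of [16].

**Corollary 4.1.** *Under the hypotheses and conditioning of Theorem 1.2, let $Y$ be either the number of nodes of $M$ that join the MIS, or the number of nodes in a fixed set that have a child in $M$ that joins. Let $K=11\sigma^2\alpha(\alpha+1)$. Then*

$$\Pr(Y=0)\le e^{-EY/K},\qquad\Pr(|Y-EY|\ge\epsilon EY)\le2e^{-\epsilon^2EY/3K}\quad(0<\epsilon\le1).$$

*Proof.* Given the conditioning, a node of $M$ joins exactly when it beats its children. In the first case, a node's priority is read only by that node and its parents. In the second, it is read only by its parents and grandparents. Both families are therefore read-$\alpha(\alpha+1)$. Apply (2) to the complementary indicators and (3) to the indicators. ∎

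### 4.2 Lower Bounds

All orientations below are acyclic, so the arboricity is at most the largest number of parents of a node.

*Proof of Theorem 1.2(b).* Take a complete $\alpha$-ary tree of depth $d$, with arcs directed away from the root. Thus each non-leaf has $\alpha$ parents. Replace the root by $m$ twins with the same parents, and let $M$ consist of all non-leaves. There are $m+\sigma-1$ nodes, and each twin $w$ has $s_w=\sigma$. For each twin, take $\ell$ copies of the indicator of $r(w)<\epsilon$. This family is read-$\ell$ and has load $\ell$.

Given $\mathcal E$, one such event forces $\sigma$ priorities below $\epsilon$. Its conditional probability is thus at most $\epsilon^\sigma/\Pr(\mathcal E)$. All the events occur exactly when all priorities are below $\epsilon$. By scaling, this has conditional probability $\epsilon^{m+\sigma-1}$. So (2) implies

$$\epsilon^{m+\sigma-1}\le\big(\epsilon^\sigma/\Pr(\mathcal E)\big)^{m\ell/K}.$$

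Letting $\epsilon\to0$ gives $K\ge\sigma\ell m/(m+\sigma-1)$, which tends to $\sigma\ell$ as $m$ grows. ∎

That proof uses very rare events. The next one shows that, for independent $M$, a loss of order $\alpha$ already appears in the variance.

*Proof of Theorem 1.2(c).* Let $g=\alpha+1$, and let $M$ consist of $g$ groups of $g$ nodes each. For each pair of groups, add one node that is a parent of all nodes in both groups. Each node of $M$ has $\alpha$ parents, and there are $N=g^2+\binom g2$ nodes in all.

Let $b_i$ be the least priority in group $i$. Put $b_{ij}=\min(b_i,b_j)$ and $S=\sum_ib_i$. Integrating out the parents shows that $(b_1,\dots,b_g)$ has density proportional to

$$\prod_i(1-b_i)^{g-1}\prod_{i<j}b_{ij}.$$

Given these minima, a node of group $i$ has priority $b_i$ with probability $1/g$. Otherwise its priority is uniform on $(b_i,1)$.

**Claim.** *$Eb_1=1/3+O(1/g)$ and $E|b_1-Eb_1|\le3/g$.*

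The density is Lipschitz and vanishes on the boundary of the cube. For smooth $\phi$ and $H$, integration by parts gives $E[H\Gamma_\phi]=-E\sum_i\phi(b_i)\partial_iH$, where

$$\Gamma_\phi=\sum_i\Big(\phi'(b_i)-\frac{(g-1)\phi(b_i)}{1-b_i}\Big)+\sum_{i<j}\frac{\phi(b_{ij})}{b_{ij}} .$$

Taking $\phi(t)=1-t$ and $H=1$ gives $E[1/b_{12}]=1/a$, where $a=(g-1)/(3g-1)$. By Jensen's inequality, $Eb_{12}\ge a$.

Next take $\phi(t)=t(1-t)$, for which $\Gamma_\phi=g-(g+1)S+\sum_{i<j}(1-b_{ij})$. With $H=1$ we obtain

$$(g+1)Eb_1=1+\tfrac{g-1}2(1-Eb_{12})\le1+ga .$$

Hence $a\le Eb_{12}\le Eb_1\le a+1/g$. It follows that $E|b_1-b_2|=2(Eb_1-Eb_{12})\le2/g$.

With the same $\phi$ and $H=S-ES$ we obtain

$$(g+1)\operatorname{Var}S+\sum_{i<j}\operatorname{Cov}(S,b_{ij})=E\sum_ib_i(1-b_i)\le g/4 .$$

The density is log-supermodular, so increasing functions have nonnegative covariance by the FKG inequality for densities [12]. Thus $\operatorname{Var}S\le1/4$, and

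$$E|b_1-Eb_1|\le E|b_1-S/g|+\frac{E|S-ES|}g\le\frac2g+\frac1{2g}.$$

This proves the Claim.

Let $\eta=Eb_1+6/g$, which tends to $1/3$. For $w\in M$, let $Y_w$ indicate $r(w)<\eta$. This family is read-1 and has load 1. By the Claim,

$$EY_w\le\frac1g+\frac{E(\eta-b_1)^+}{1-\eta}=O(1/g),$$

so $EY=O(g)$. By Markov's inequality, $\Pr(b_1<\eta)\ge1/2$. The continuous density $h$ of $r(w)$ therefore satisfies $h(\eta)\ge\frac12(1-1/g)$.

Recall that $y=-\ln r$ has density proportional to $e^{-U}$ on a cone, where $U=\sum_uy_u$. The density of $y/\lambda$ relative to that of $y$ is $\lambda^Ne^{-(\lambda-1)U}$. Consequently $U$ has the Gamma distribution with mean and variance $N$, and

$$\Pr\big(y_w>\lambda\ln(1/\eta)\big)=E\big[Y_w\,\lambda^Ne^{-(\lambda-1)U}\big].$$

Differentiating at $\lambda=1$ gives $\operatorname{Cov}(Y_w,U)=\eta\ln(1/\eta)\,h(\eta)=\Omega(1)$. By Cauchy–Schwarz,

$$\operatorname{Var}Y\ge\operatorname{Cov}(Y,U)^2/N=\Omega(g^2).$$

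Integrating the tails in (3) gives $\operatorname{Var}Y=O(K\cdot EY+K^2)$. Hence (3) requires $K=\Omega(g)$. ∎

*Proof of Theorem 1.3.* Take disjoint sets $A$ and $B$ of $n$ nodes each. For every pair $(a,b)\in A\times B$, put into $M$ a total of $m$ new nodes whose parents are $a$ and $b$. Given that no node of $M$ beats both parents, the priorities on $A\cup B$ have density proportional to

$$\prod_{a\in A,\,b\in B}\max\{r(a),r(b)\}^m .$$

By symmetry, the event $F=\{\min_Ar\le\min_Br\}$ has probability $1/2$. Substitute $r(b)=1-t_b/m$ for $b\in B$. On $F$, keeping only the factors of the lowest node of $A$ bounds the product by $\exp(-\sum_bt_b)$. For fixed $t$ and fixed priorities on $A$, the event $F$ holds for all large $m$, and the product tends to $\exp(-n\sum_bt_b)$.

By dominated convergence, given $F$, the priorities on $A$ tend to independent uniform variables and those on $B$ tend to 1. On the complement of $F$ the roles are reversed.

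For $a\in A$, let $Y_a$ indicate $r(a)>1/2$. As $m\to\infty$, each mean tends to $3/4$, while the probability that all $Y_a$ equal 1 tends to $1/2+2^{-n-1}$. Since $(3/4)^3<1/2$, inequality (2) fails for all $K<n/3$ once $m$ is large enough. ∎
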